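\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{coro}[thm]{Corollary}

\def\reals{{\mathbb R}}
\def\prob{{\mathbb P}}
\def\E{{\mathbb E}}
\def\<{\langle}
\def\>{\rangle}
\def\cP{{\mathcal P}}
\def\cD{{\mathcal D}}
\def\Co{{\mathcal K}}
\def\tF{\widetilde{F}}
\def\tN{\widetilde{N}}
\def\hM{\widehat{M}}
\def\Xm{{\bf x}}
\def\smin{\sigma_{\min}}
\def\smax{\sigma_{\max}}
\def\Trace{{\rm Tr}}
\def\optspace{{\sc OptSpace}}

\title{A Short Proof for Matrix Completion from Noisy Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Keshavan, Montanari and Oh proved that their algorithm \optspace\ recovers an
incoherent low-rank matrix from a few noisy entries, with an error proportional
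to the operator norm of the observed noise. We give a short, self-contained
proof. It rests on one observation: random sampling approximately preserves the
distance from the unknown matrix to \emph{every} incoherent matrix of the same
rank, however distant or ill-conditioned. The argument also removes the
condition number from the error bound and dispenses with one of the two
incoherence assumptions.
\end{abstract}

\section{Introduction}

A low-rank matrix whose singular vectors are spread out is determined by a small
random sample of its entries. \citet{CaR} established this for nuclear norm
minimization, and \citet{CaP} showed that this method tolerates noise.
\citet*{KMOa} proposed a cheaper procedure, \optspace, which refines a spectral
estimate by gradient descent over pairs of subspaces. In a second paper
\citep{KMOb}, referred to below as KMO, they bounded its error under arbitrary
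additive noise.

The proof of that bound is spread over both papers. It develops local estimates
for the noiseless cost and its gradient on a product of Grassmann manifolds, and
then perturbs them. Here we replace this analysis by one inequality about the
sampling operator, which holds without any closeness assumption. We use it
twice: to show that points of low cost are near the truth, and to show that
nearby stationary points are accurate. No result of the two papers is assumed.
The only concentration results we quote are Hoeffding's inequality and the matrix
Bernstein inequality.

\subsection{Model Definition}

Throughout, $m\ge n$, $m\ge2$ and $\alpha\equiv m/n$. The unknown $m\times n$
matrix has rank $r$ and singular value decomposition
\[
M=\sqrt{mn}\;U\Sigma V^T,\qquad U^TU=V^TV=I_r\,.
\]
The extreme diagonal entries of $\Sigma$ are $\Sigma_{\min}$ and $\Sigma_{\max}$,
and $\kappa\equiv\Sigma_{\max}/\Sigma_{\min}$. Our $\Sigma$ is that of KMO, but
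our factors have unit columns. Their incoherence condition A1 then reads
\begin{equation}\label{eq:A1}
\|U^{(i)}\|\le a\equiv\sqrt{\mu_0r/m}\,,\qquad
\|V^{(j)}\|\le b\equiv\sqrt{\mu_0r/n}\qquad\text{for all }i,j,
\end{equation}
where $U^{(i)}\in\reals^r$ is the $i$-th row of $U$. This forces $\mu_0\ge1$.
They call $M$ $(\mu_0,\mu_1)$-incoherent if in addition
$\max_{ij}|M_{ij}|\le\mu_1\sqrt r\,\Sigma_{\max}$.

We observe $N=M+Z$ on a set $E\subseteq[m]\times[n]$, drawn uniformly among sets
of a given size $|E|$. For any matrix $A$, we write $A^E=\cP_E(A)$ for the result
of zeroing its entries outside $E$, and we set $p\equiv|E|/(mn)$.

\subsection{Algorithm}\label{sec:algorithm}

For $X\in\reals^{m\times r}$ and $Y\in\reals^{n\times r}$ with orthonormal
columns, and $\Xm=(X,Y)$, let
\begin{align}
F(\Xm)&\equiv\min_{S\in\reals^{r\times r}}\tfrac12\|\cP_E(XSY^T-N)\|_F^2\,,
\label{eq:F}\\
G(\Xm)&\equiv\sum_{i=1}^mG_1\Big(\frac{\|X^{(i)}\|^2}{3a^2}\Big)
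+\sum_{j=1}^nG_1\Big(\frac{\|Y^{(j)}\|^2}{3b^2}\Big)\,,\nonumber
\end{align}
with $G_1(z)=0$ for $z\le1$ and $G_1(z)=e^{(z-1)^2}-1$ for $z>1$. The cost is
$\tF\equiv F+\rho\,G$, with $\rho>0$. It depends only on the column spaces of
$X$ and $Y$.

\begin{center}
\begin{tabular}{ll}
\hline
\multicolumn{2}{l}{\optspace}\\
\hline
1: & Obtain $\tN^E$ from $N^E$ by trimming.\\
2: & Let $M_*=X_*S_*Y_*^T$ be the rank-$r$ truncated SVD of $p^{-1}\tN^E$.\\
3: & Set $\Xm_0=(X_*,Y_*)$, after rescaling if $G(X_*,Y_*)>0$.\\
4: & Run gradient descent on $\tF$ from $\Xm_0$.\\
\hline
\end{tabular}
\end{center}

{\sf Trimming}. Rows with more than $2|E|/m$ observations and columns with more
than $2|E|/n$ observations are replaced by zeros.

{\sf Rescaling}. Each row of $X_*$ longer than $a$ is shortened to length $a$.
Calling the result $\bar X$, we set $X_0=\bar X(\bar X^T\bar X)^{-1/2}$. The same
is done to $Y_*$ with threshold $b$. KMO introduce the rescaling step inside
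their proof (in its Claim~1); we list it with the others.

{\sf Gradient descent}. Like KMO, we use two properties of the iterates $\Xm_k$:
the values $\tF(\Xm_k)$ do not increase, and an accumulation point near which
$\tF$ is $C^1$ is stationary. Both hold for the usual line searches
\citep[Section 4.3]{AMS}. The output is $\hM=XSY^T$, where $(X,Y)$ is any
accumulation point and $S$ attains the minimum in (\ref{eq:F}).

KMO describe the weight as $\rho=\Theta(|E|)$ and do not fix a line search. We
allow either of the following choices.
\begin{itemize}
\item[{\bf R1.}] $\rho\ge F(\Xm_0)$, with any line search. For example, one can
take $\rho=\|N^E\|_F^2$, which is $|E|$ times the mean square of the observations.
\item[{\bf R2.}] $\rho\ge|E|\,\Sigma_{\min}^2$, where each step follows a
continuous path on which $\tF\le\tF(\Xm_0)$. For example, the line search can
stop at the first local minimum.
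\end{itemize}
The proof in KMO takes a weight as in R2 and uses it through an inequality of the
form R1. With noise the two conditions differ, because $F(\Xm_0)$ includes the
residual of the noise, so we treat both.

\subsection{Some Notations}

We write $\|A\|_2$ for the operator norm, $\|A\|_{2,\infty}$ for the largest row
norm, $\<A,B\>=\Trace(A^TB)$, and $A\circ B$ for the entrywise product. If $X$ has
orthonormal columns, then $P_X=XX^T$ and $P_X^\perp=I-P_X$. The letters
$c,C,C',C_0,C_1$ denote positive numerical constants. We abbreviate
\[
\nu\equiv\mu_0r\,,\qquad d\equiv|E|/m=pn\,,\qquad
\smin\equiv\sqrt{mn}\,\Sigma_{\min}\,,\qquad\smax\equiv\kappa\,\smin\,.
\]
Let $H$ be the $m\times n$ matrix with entries
$H_{ij}=p^{-1}{\bf 1}\{(i,j)\in E\}-1$. The distortion caused by sampling is the
symmetric bilinear form
\[
\cD(A,B)\equiv p^{-1}\<\cP_E(A),B\>-\<A,B\>=\sum_{i,j}H_{ij}A_{ij}B_{ij}\,.
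\]
Finally, $\Co$ is the set of pairs $(X,Y)$ with $r$ orthonormal columns each, such
that $\|X\|_{2,\infty}\le3a$ and $\|Y\|_{2,\infty}\le3b$.

\subsection{Main Results}

We first state the inequality on which everything rests, and then the guarantee
for the algorithm.

\subsubsection{A Global Isometry}

\begin{thm}\label{thm:iso}
There is a constant $C$ with the following property. If $M$ satisfies
(\ref{eq:A1}) and $|E|\ge Cm\mu_0r\max\{\log m\,;\,\mu_0r\}$, then with
probability at least $1-1/m^3$, for all $(X,Y)\in\Co$ and all
$S\in\reals^{r\times r}$, the matrices $\Delta=XSY^T-M$ and
$Q=P_X^\perp\Delta P_Y^\perp$ satisfy
\begin{equation}\label{eq:iso}
|\cD(\Delta,\Delta)|+|\cD(\Delta,Q)|\le\tfrac12\|\Delta\|_F^2\,.
\end{equation}
\end{thm}

The first term will control the value of the cost, and the second its derivative.

\subsubsection{OptSpace}

\begin{thm}\label{thm:main}
There is a constant $C$ with the following property. If $M$ satisfies
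(\ref{eq:A1}) and
\begin{equation}\label{eq:sample}
|E|\ge C\,m\mu_0r\,\max\{\log m\,;\,\mu_0r\,;\,r\kappa^4\}\,,
\end{equation}
then with probability at least $1-1/m^3$, simultaneously for all $Z$ such that
\begin{equation}\label{eq:noise}
C\kappa\,\frac{n\sqrt{r\alpha}}{|E|}\,\|Z^E\|_2\le\Sigma_{\min}\,,
\end{equation}
the output of \optspace\ obeys
\[
\frac1{\sqrt{mn}}\|\hM-M\|_F\le4\,\frac{n\sqrt{r\alpha}}{|E|}\,\|Z^E\|_2\,.
\]
\end{thm}

This contains the main theorem of KMO, for every aspect ratio.

\begin{coro}[KMO, Theorem 1.2]
There are constants $C,C'$ such that, if $M$ is $(\mu_0,\mu_1)$-incoherent and
\[
|E|\ge Cn\sqrt\alpha\,\kappa^2\max\big\{\mu_0r\sqrt\alpha\log n\,;\,
\mu_0^2r^2\alpha\kappa^4\,;\,\mu_1^2r^2\alpha\kappa^4\big\}\,,
\]
then with probability at least $1-1/n^3$ we have
\[
\frac1{\sqrt{mn}}\|\hM-M\|_F\le C'\kappa^2\,\frac{n\sqrt{r\alpha}}{|E|}\|Z^E\|_2
\]
whenever this bound is below $\Sigma_{\min}$.
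\end{coro}
\begin{proof}
The hypothesis gives
$|E|\ge Cm\mu_0r\max\{\log n\,;\,\mu_0r\sqrt\alpha\,\kappa^6\}$. Since
$\log m\le\log n+\sqrt\alpha$ and $\mu_0,\kappa\ge1$, this implies
(\ref{eq:sample}) for large $C$. For large $C'$, the proviso implies
(\ref{eq:noise}) and $C'\kappa^2\ge4$.
\end{proof}

\subsection{Comparison with Other Proofs}

KMO import from \citet{KMOa} a spectral bound for trimmed matrices, a two-sided
estimate of the noiseless cost, a lower bound on its derivative along geodesics,
and the sign of the derivative of $G$ along the same geodesics. They then track
the subspace distance and $\|S-\Sigma\|_F$ separately. We keep their outline:
initialize, confine the iterates, examine stationary points. We also keep their
idea of a test direction along which the penalty cannot decrease. However, we
track only the error $\|XSY^T-M\|_F$, and we need no geodesics and no separate
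noiseless analysis. This is why $\kappa$ enters only through the initialization.

Later analyses of nonconvex completion, such as \citet{SunLuo}, \citet{GJZ} and
\citet{ChenLi}, work with unnormalized factors and different cost functions, and
so do not cover \optspace. The closest in technique is \citet{ChenLi}.
Lemma~\ref{lem:mixing} below is a form of their deterministic inequality (Lemma
4.4 in the arXiv version), which has a precursor in \citet{BJ} and is also used
by \citet{TMC}. The closest statement to Theorem~\ref{thm:iso} that we know is
Theorem 3.9 of \citet{ZN}, which sharpens Claim 3.1 of \citet{SunLuo}. It is an
isometry for matrices near $M$ with nearly balanced factors. Our contribution is
the pair of double factorizations (\ref{eq:R}) and (\ref{eq:Q}). They put the
second-order terms directly under Lemma~\ref{lem:mixing}, so that the isometry
needs neither closeness nor balance, and does not involve $\kappa$.

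Three further ingredients are known, and are reproved here. The bound
(\ref{eq:curv}) appears in \citet{WCCL}. Avoiding $\mu_1$ by using the row and
column norms of $M$ is an idea of \citet{Chen}. The lemma in
Appendix~\ref{app:norm} and its proof follow \citet{BvH}, with the treatment of
asymmetric entries from \citet{LvHY}.

We do not claim the best sample size among all methods. For exact recovery,
\citet{CLY} and \citet{Hariri} obtain a nearly linear or linear dependence on
$r$, with other algorithms and much longer proofs.

\section{Proof of Theorem \ref{thm:iso}}

All the randomness is contained in the next lemma, which is proved in
Section~\ref{sec:random}. Both theorems hold deterministically on its event.

\begin{lemma}\label{lem:random}
There is a constant $C_0$ such that, if $d\ge C_0\nu\log m$, the following hold
with probability at least $1-1/m^3$.
\begin{itemize}
\item[(a)] No row or column is trimmed.
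\item[(b)] $\big\|\sum_iH_{ij}U^{(i)}U^{(i)T}\big\|_2\le\frac1{24}$ for all $j$,
and $\big\|\sum_jH_{ij}V^{(j)}V^{(j)T}\big\|_2\le\frac1{24}$ for all $i$.
\item[(c)] $\|H\|_2\le C_0\sqrt{mn/d}$ and
$\|H\circ M\|_2\le C_0\,\smax\sqrt{\nu/d}$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{lem:mixing}
For all $L,B'\in\reals^{m\times r}$ and $B,L'\in\reals^{n\times r}$,
\[
|\cD(LB^T,B'L'^T)|\le\|H\|_2\,\|L\|_{2,\infty}\|L'\|_{2,\infty}\,\|B\|_F\|B'\|_F\,.
\]
\end{lemma}
\begin{proof}
Let $T$ have rows $L^{(i)}\otimes B'^{(i)}$ and let $T'$ have rows
$B^{(j)}\otimes L'^{(j)}$. The left-hand side is
$|\<T,HT'\>|\le\|H\|_2\|T\|_F\|T'\|_F$. Moreover
$\|T\|_F\le\|L\|_{2,\infty}\|B'\|_F$ and $\|T'\|_F\le\|L'\|_{2,\infty}\|B\|_F$.
\end{proof}

\begin{proof}[Proof (Theorem \ref{thm:iso})]
Put $\delta=\|\Delta\|_F$. Call a matrix \emph{left-flat} if it equals $LB^T$ with
$\|L\|_{2,\infty}\le4a$ and $\|B\|_F\le\delta$. Call it \emph{right-flat} if it
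equals $B'L'^T$ with $\|L'\|_{2,\infty}\le4b$ and $\|B'\|_F\le\delta$. If $A$ is
left-flat and $A'$ is right-flat, Lemmas~\ref{lem:mixing} and
\ref{lem:random}(c) give
\begin{equation}\label{eq:flat}
|\cD(A,A')|\le16\,ab\,\|H\|_2\,\delta^2\le\frac{16C_0\nu}{\sqrt d}\,\delta^2
\le\frac{\delta^2}{24}\,,
\end{equation}
because $d\ge C\nu^2$. Decompose $\Delta=\Delta_1+\Delta_2+R$, where
\[
\Delta_1=U(U^T\Delta)\,,\qquad\Delta_2=(P_U^\perp\Delta V)V^T,\qquad
R=P_U^\perp\Delta P_V^\perp\,.
\]
Clearly $\Delta_1$ is left-flat and $\Delta_2$ is right-flat. The key point is that
$R$ and $Q$ are both. Indeed, $P_U^\perp$ and $P_V^\perp$ annihilate $M$, while
$P_X^\perp$ and $P_Y^\perp$ annihilate $XSY^T$. Therefore
\begin{alignat}{3}
R&=P_U^\perp XSY^TP_V^\perp&&=(P_U^\perp X)(X^T\Delta P_V^\perp)
&&=(P_U^\perp\Delta Y)(P_V^\perp Y)^T,\label{eq:R}\\
Q&=-P_X^\perp MP_Y^\perp&&=(P_X^\perp U)(U^T\Delta P_Y^\perp)
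&&=(P_X^\perp\Delta V)(P_Y^\perp V)^T.\label{eq:Q}
\end{alignat}
Each factor containing $\Delta$ has Frobenius norm at most $\delta$. The rows of
$P_U^\perp X=X-U(U^TX)$ and of $P_X^\perp U=U-X(X^TU)$ have norm at most $3a+a$.
Likewise, the rows of $P_V^\perp Y$ and $P_Y^\perp V$ have norm at most $4b$.

Expand $\cD(\Delta,\Delta)$ into nine terms and $\cD(\Delta,Q)$ into three. The
bound (\ref{eq:flat}) applies to all of them except $\cD(\Delta_1,\Delta_1)$ and
$\cD(\Delta_2,\Delta_2)$. If $w_j$ are the columns of $U^T\Delta$, then
Lemma~\ref{lem:random}(b) gives
\[
|\cD(\Delta_1,\Delta_1)|
=\Big|\sum_jw_j^T\Big(\sum_iH_{ij}U^{(i)}U^{(i)T}\Big)w_j\Big|
\le\frac{\delta^2}{24}\,,
\]
and $\Delta_2$ is handled symmetrically. The twelve terms add up to at most
$\delta^2/2$.
\end{proof}

\section{Proof of Theorem \ref{thm:main}}

In this section we assume (\ref{eq:sample}) and (\ref{eq:noise}) with $C$ large,
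and we work on the event of Lemma~\ref{lem:random}. In particular, (\ref{eq:iso})
holds.

\subsection{Preliminary Remarks and Definitions}

Define
\[
\zeta\equiv\sqrt{2r}\,\|Z^E\|_2/p\,,\qquad\tau\equiv\smin/30\,.
\]
Assumption (\ref{eq:noise}) says that $\zeta\le\sqrt2\,\smin/(C\kappa)$, so
$\zeta\le\tau$. Since $\frac52\sqrt2<4$, it suffices to prove
$\|\hM-M\|_F\le\frac52\zeta$. By duality of the operator and nuclear norms,
\begin{equation}\label{eq:dual}
p^{-1}|\<Z^E,B\>|\le\zeta\,\|B\|_F\qquad\text{whenever }{\rm rank}(B)\le2r\,.
\end{equation}

If $G(\Xm)\le1$ then $\Xm\in\Co$, because $G_1(2)>1$. At such a point,
(\ref{eq:iso}) shows that $\|\cP_E(XSY^T-M)\|_F\to\infty$ as $\|S\|_F\to\infty$.
Hence the linear map $S\mapsto\cP_E(XSY^T)$ is injective, at $\Xm$ and therefore
in a neighborhood of $\Xm$. In that neighborhood the minimizer $S$ in
(\ref{eq:F}) is unique and smooth, and $\tF$ is $C^1$. With this $S$ we write
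$\Delta(\Xm)\equiv XSY^T-M$.

\subsection{Auxiliary Lemmas and Proof of Theorem \ref{thm:main}}

The three lemmas below concern the starting point, the points of lower cost, and
the stationary points.

\begin{lemma}\label{lem:init}
We have $G(\Xm_0)=0$, and $\|X_0S_0Y_0^T-M\|_F\le\tau$ for some
$S_0\in\reals^{r\times r}$.
\end{lemma}

\begin{lemma}\label{lem:level}
If $G(\Xm)\le1$ and $\tF(\Xm)\le\tF(\Xm_0)$, then $\|\Delta(\Xm)\|_F\le\smin/5$ and
$\rho\,G(\Xm)\le|E|\,\Sigma_{\min}^2/300$.
\end{lemma}

\begin{lemma}\label{lem:stat}
If $G(\Xm)\le1$, $\|\Delta(\Xm)\|_F\le\smin/5$, and $\Xm$ is a stationary point of
$\tF$, then $\|\Delta(\Xm)\|_F\le\frac52\zeta$.
\end{lemma}

\begin{proof}[Proof (Theorem \ref{thm:main})]
We claim that $G(\Xm_k)\le1$ for all $k$. Under R1 this follows from
$\rho\,G(\Xm_k)\le\tF(\Xm_0)=F(\Xm_0)\le\rho$. Under R2, the function $G$ starts at
$0$ and varies continuously along the path of the algorithm. By
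Lemma~\ref{lem:level} it takes no value in $(1/300,1]$ there, so it never exceeds
$1/300$.

Accumulation points exist by compactness. Any such point $\Xm$ has $G(\Xm)\le1$,
so $\tF$ is $C^1$ near it. Hence $\Xm$ is stationary and
$\tF(\Xm)\le\tF(\Xm_0)$. Lemmas~\ref{lem:level} and \ref{lem:stat} now give
$\|\hM-M\|_F\le\frac52\zeta$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:init}}

Nothing is trimmed, so $M_*$ is a best rank-$r$ approximation, in operator norm,
of $p^{-1}N^E=M+H\circ M+p^{-1}Z^E$. Thus
$\|M_*-M\|_2\le2\|H\circ M+p^{-1}Z^E\|_2$. As $M_*-M$ has rank at most $2r$,
\[
\theta\equiv\|M_*-M\|_F\le2C_0\,\smax\sqrt{2r\nu/d}+2\zeta
\le\frac{\smin}{150\,\kappa}\,,
\]
where we used $d\ge C\nu r\kappa^4$ and (\ref{eq:noise}). If no rescaling takes
place, we are done.

Otherwise, note that $\bar X$ is the closest matrix to $X_*$, in Frobenius norm,
among those with all rows of norm at most $a$. One such matrix is
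$P_UX_*=U(U^TX_*)$. Therefore
\[
\|\bar X-X_*\|_F\le\|P_U^\perp X_*\|_F=\|P_{X_*}^\perp U\|_F
\le\frac{\|P_{X_*}^\perp M\|_F}{\smin}\le\frac{\theta}{\smin}\le\frac1{150}\,.
\]
The equality holds because both sides have square $r-\|U^TX_*\|_F^2$. The singular
values of $\bar X$ are thus at least $149/150$, so
$\|X_0\|_{2,\infty}\le\frac{150}{149}a<\sqrt3\,a$. The same reasoning applies to
$Y_0$, and hence $G(\Xm_0)=0$.

Define $S_0$ by $X_0S_0Y_0^T=\bar XS_*\bar Y^T$. We have $\|S_*\|_2\le2\smax$, and
$\|\bar Y\|_2\le1$ since shortening rows cannot increase the operator norm. Hence
\[
\|\bar XS_*\bar Y^T-M\|_F
\le\|(\bar X-X_*)S_*\bar Y^T\|_F+\|X_*S_*(\bar Y-Y_*)^T\|_F+\theta
\le5\kappa\theta\le\tau\,.
\]
This proves the lemma.\qed

\subsection{Proof of Lemma \ref{lem:level}}

For any matrix $B$, let
\[
\Phi(B)\equiv p^{-1}\big(\|\cP_E(B-Z)\|_F^2-\|Z^E\|_F^2\big)
=\|B\|_F^2+\cD(B,B)-2p^{-1}\<Z^E,B\>\,.
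\]
Put $\Delta=\Delta(\Xm)$, $\delta=\|\Delta\|_F$ and $\Delta_0=X_0S_0Y_0^T-M$. Since
$\tF(\Xm)\le F(\Xm_0)\le\frac12\|\cP_E(\Delta_0-Z)\|_F^2$, we have
$\Phi(\Delta)+2\rho\,G(\Xm)/p\le\Phi(\Delta_0)$. Apply (\ref{eq:iso}) and
(\ref{eq:dual}) to both sides, using $\zeta\le\tau$ and $\|\Delta_0\|_F\le\tau$:
\[
\tfrac12\delta^2-2\tau\delta+2\rho\,G(\Xm)/p\le\tfrac32\tau^2+2\tau^2\,.
\]
Equivalently, $(\delta-2\tau)^2+4\rho\,G(\Xm)/p\le11\tau^2$. Hence
$\delta\le6\tau=\smin/5$ and
$\rho\,G(\Xm)\le3p\tau^2=|E|\,\Sigma_{\min}^2/300$.\qed

\subsection{Proof of Lemma \ref{lem:stat}}

Put $\Delta=\Delta(\Xm)$, $\delta=\|\Delta\|_F$ and $Q=P_X^\perp\Delta P_Y^\perp$.
By Weyl's inequality, the singular values of $S$ are at least
$\smin-\delta\ge\frac45\smin$. We differentiate $\tF$ in the direction
\[
\dot X=P_X^\perp\Delta YS^{-1},\qquad\dot Y=P_Y^\perp\Delta^TX(S^T)^{-1},
\]
which is tangent at $\Xm$ because $X^T\dot X=0$ and $Y^T\dot Y=0$. Stationarity
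gives $\dot F+\rho\,\dot G=0$.

\emph{The penalty.} Let $K=\Delta YS^{-1}$, so that $\|K\|_2\le\frac14$. The
matrix $W=X-K=MYS^{-1}$ satisfies $W=U(U^TW)$ and $\|W\|_2\le\frac54$, so its rows
have norm at most $\frac54a$. Since $\dot X=K-XX^TK=X(I-X^TK)-W$,
\[
\<X^{(i)},\dot X^{(i)}\>\ge\tfrac34\|X^{(i)}\|^2-\tfrac54a\,\|X^{(i)}\|\,.
\]
This is positive when $\|X^{(i)}\|>\sqrt3\,a$, because $\sqrt3>\frac53$, and only
such rows contribute to $\dot G$. The same holds for $Y$ by transposition. As
$G_1$ is nondecreasing, $\dot G\ge0$, and so $\dot F\le0$.

\emph{The fit.} Because $S$ is optimal, $\cP_E(\Delta-Z)$ is orthogonal to every
matrix of the form $XS'Y^T$. So the variation of $S$ does not contribute to
$\dot F$, and we may insert the term $P_X\Delta P_Y$ at no cost:
\[
\dot F=\<\cP_E(\Delta-Z),\,\dot XSY^T+XS\dot Y^T+P_X\Delta P_Y\>
=\<\cP_E(\Delta-Z),\,\Delta-Q\>\,.
\]
Here we used $\dot XSY^T=P_X^\perp\Delta P_Y$ and
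$XS\dot Y^T=P_X\Delta P_Y^\perp$. The matrix
$\Delta-Q=P_X\Delta+P_X^\perp\Delta P_Y$ has rank at most $2r$ and Frobenius norm
at most $\delta$. Combining $\dot F\le0$ with (\ref{eq:dual}) and (\ref{eq:iso}),
we get
\[
\zeta\delta\ge p^{-1}\<\cP_E(\Delta),\Delta-Q\>
=\delta^2-\|Q\|_F^2+\cD(\Delta,\Delta-Q)\ge\tfrac12\delta^2-\|Q\|_F^2\,.
\]
Finally, let $M^+$ be the pseudoinverse of $M$. Then
$Q=-(P_X^\perp M)M^+(MP_Y^\perp)=-P_X^\perp\Delta M^+\Delta P_Y^\perp$, whence
\begin{equation}\label{eq:curv}
\|Q\|_F\le\delta^2/\smin\le\delta/5\,.
\end{equation}
Thus $\zeta\delta\ge(\frac12-\frac1{25})\delta^2\ge\frac25\delta^2$, which is the
claim.\qed

\section{Proof of Lemma \ref{lem:random}}\label{sec:random}

We use the matrix Bernstein inequality \citep[Theorem 1.4]{Tropp}. It states that,
if $T_k$ are independent, centered, symmetric $r\times r$ matrices with
$\|T_k\|_2\le\beta$ and $\|\sum_k\E T_k^2\|_2\le s^2$, then
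\[
\prob\Big\{\Big\|\sum_kT_k\Big\|_2\ge t\Big\}
\le2r\exp\Big(-\frac{t^2}{2s^2+2\beta t/3}\Big)\,.
\]

Suppose first that entries are revealed independently with probability $p$. The
$H_{ij}$ are then independent and centered, with $|H_{ij}|\le1/p$ and
$\E H_{ij}^2\le1/p$. For each of the $m+n$ sums in (b), condition (\ref{eq:A1})
lets us take $\beta=s^2=\nu/d$. So (b) fails with probability at most
$4m^2e^{-cd/\nu}\le m^{-8}$, for $C_0$ large.

Next, the rows of $M$ have norm at most $\smax a$, its columns have norm at most
$\smax b$, and its entries are bounded by $\smax ab$. Hence Lemma~\ref{lem:norm}
applies to $H\circ M$ with $s=\smax\sqrt{\nu/d}$ and $\beta=\smax\nu/d$. Since
$\beta\sqrt{\log m}\le s$, the second bound in (c) fails with probability at most
$m^{-8}$.

Now apply the same two arguments to the all-ones matrix in place of $M$. It has
rank one, with $\nu=1$ and $\smax=\sqrt{mn}$. The first argument shows that every
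row and column has at most $25/24$ times its expected number of observations,
which gives (a). The second gives the bound on $\|H\|_2$.

The uniform model is the independent one conditioned on revealing exactly
$pmn=|E|$ entries. This integer is a mode of the binomial distribution, so it has
probability at least $1/(mn+1)$. In the uniform model, the failure probability is
therefore at most $4m^{-8}(mn+1)\le8m^{-6}\le m^{-3}$.\qed

\appendix

\section{A Lemma on the Norm of Random Matrices}\label{app:norm}

The following bound is standard \citep{BvH,LvHY}. Since we do not need sharp
constants, its proof is short enough to include.

\begin{lemma}\label{lem:norm}
Let $\xi$ be an $m\times n$ matrix with independent centered entries,
$|\xi_{ij}|\le\beta$, whose variances sum to at most $s^2$ in each row and each
column. Then $\|\xi\|_2\le C_1(s+\beta\sqrt{\log m})$ with probability at least
$1-m^{-8}$.
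\end{lemma}
\begin{proof}
Scale so that $\beta=1$, and put $k=\lceil\log m\rceil$ and
$q=\lceil s^2\rceil+k$. We compare
$\Xi=\big(\begin{smallmatrix}0&\xi\\ \xi^T&0\end{smallmatrix}\big)$ with a
symmetric $q\times q$ matrix $\Gamma$ with zero diagonal. Above the diagonal, the
entries of $\Gamma$ are independent, equal to $2$ with probability $1/3$ and to
$-1$ otherwise. They are centered, and their moments of every order $\ell\ge2$
are at least $1$.

Expand $\E\,\Trace\,\Xi^{2k}$ and $\E\,\Trace\,\Gamma^{2k}$ as sums over closed
walks of length $2k$. Group the walks by shape, that is, up to relabeling of the
vertices. In both sums, a shape contributes zero unless it has no loops and
traverses each of its edges at least twice. Fix such a shape. It has $v\le k+1$
vertices.

For $\Xi$, we have $|\E\,\Xi_{ij}^\ell|\le\E\,\Xi_{ij}^2\le1$ when $\ell\ge2$.
Bound the factors on a spanning tree of the shape by the variances, and the other
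factors by $1$. Summing over the labels one leaf at a time shows that the shape
contributes at most $2m\,s^{2(v-1)}$. For $\Gamma$, it contributes at least
$q(q-1)\cdots(q-v+1)\ge q\,s^{2(v-1)}$. Consequently
\[
\E\|\xi\|_2^{2k}\le\E\,\Trace\,\Xi^{2k}\le\frac{2m}q\,\E\,\Trace\,\Gamma^{2k}
\le2m\,\E\|\Gamma\|_2^{2k}\,.
\]

For a unit vector $x$, Hoeffding's inequality gives
$\prob\{|x^T\Gamma x|\ge t\}\le2e^{-t^2/9}$. The unit sphere has a $\frac14$-net
of at most $9^q$ points, and $\|\Gamma\|_2\le2\max|x^T\Gamma x|$ over this net.
Hence $\prob\{\|\Gamma\|_2^2\ge36(3q+t)\}\le e^{-t}$ for $t\ge0$, which yields
$\E\|\Gamma\|_2^{2k}\le(36(3q+k))^k\le(144q)^k$. By Markov's inequality,
\[
\prob\{\|\xi\|_2^2>144\,e^{10}q\}\le2m\,e^{-10k}\le m^{-8}\,.
\]
Since $q\le s^2+4\log m$, the lemma follows.
\end{proof}

\end{document}
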